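# The Power of Foresight in Peeling for Dense Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Peeling algorithms look for a dense subgraph by repeatedly deleting the node with the lowest score. Scoring nodes by degree gives a $1/2$-approximation for the densest subgraph problem. Veldt, Benson and Kleinberg observed that a score which also looks at neighboring degrees often does better in practice. We determine how much this kind of foresight is worth in the worst case.

We give a score, computed by $r$ rounds of summing harmonic means along edges, for which one peeling pass is a $(1-3.3/\sqrt r)$-approximation on every graph. The rule has no memory, and the guarantee does not depend on the size or degrees of the graph. The construction extends to the $p$-mean densest subgraph problem for every $p\ge1$, and to general supermodular objectives. We also prove matching limits for all scores that are monotone under node deletion. The best ratio of such a score with radius $r$ is $1-\Theta(1/\sqrt r)$ for each fixed $p\ge1$, and exactly $1/2$ for each real $p<1$.

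## 1 Introduction

Peeling is one of the simplest and most widely used methods for dense subgraph discovery. Its standard form, SimplePeel, deletes a node of minimum degree until the graph is empty and returns the best set seen along the way [3]. This finds the *maxcore*, the subgraph with the largest minimum degree [14]. For the *densest subgraph*, the one with the largest average degree, it gives a tight $1/2$-approximation [7, 12].

Veldt, Benson and Kleinberg [21] placed both problems in one family by maximizing the $p$-mean of the induced degrees. Their algorithm GenPeel-$p$ scores a node using its own degree and those of its neighbors, and has ratio $(p+1)^{-1/p}$ for $p\ge1$. In their experiments, GenPeel with $p$ slightly above $1$ often found a larger *average* degree than SimplePeel. They conjectured that the cause was its foresight about neighboring nodes.

This raises a basic question. Can a peeling rule beat $1/2$ by looking a bounded distance around each node, and if so, by how much? There is reason for doubt. The interior of a large $d$-regular tree looks exactly like a $d$-regular graph of large girth, so no local score can tell whether a node lies in a dense subgraph. The known refinement of peeling that approaches the optimum makes many passes and stores loads between them, and its guarantee requires more passes as the graph grows [5, 8].

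We show that bounded foresight is nevertheless enough to get arbitrarily close to the optimum in one pass. In the current subgraph $G[S]$, start with $w_v=1$ at every node and apply the simultaneous update

$$w_v\ \leftarrow \sum_{u\in \mathcal N(v)\cap S}\frac{2w_uw_v}{w_u+w_v}\tag{1}$$

$r$ times. The *harmonic score* of $v$ is $\sigma_r(v,S)=w_v^{1/r}$. One round gives the degree. We prove that in every graph

$$\Big(1-\frac{3.3}{\sqrt r}\Big)\max_S\ \operatorname*{avg}_{v\in S}d_v(S)\ \le\ \max_S\ \min_{v\in S}\sigma_r(v,S)\ \le\ \max_S\ \operatorname*{avg}_{v\in S}d_v(S).\tag{2}$$

Peeling by $\sigma_r$ computes the middle quantity exactly. We thus obtain a second path from the maxcore ($r=1$) to the densest subgraph ($r\to\infty$), along which every problem is solved by peeling.

| | $p=-\infty$ | $-\infty<p<1$ | $1\le p<\infty$ |
|---|---|---|---|
| Known one-pass guarantee | $1$ [14] | $1/2$ [9] | $(p+1)^{-1/p}$ [7, 21] |
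| Best monotone rule of radius $r$ | $1$ | $1/2$ | $1-\Theta(1/\sqrt r)$ |

*Table 1: Approximation ratios of peeling for the $p$-mean densest subgraph problem, for fixed $p$.*

Our contributions are as follows.

- For every $p\ge1$, one pass of peeling by an $r$-round harmonic score gives a $(1-3.3/\sqrt r)$-approximation. This follows from a theorem for supermodular objectives, which approximates the whole tradeoff between value and size with one ordering (Theorem 5).
- For $p=1$, two rounds already beat $1/2$. They use the same information as GenPeel (Proposition 8).
- For $p\ge1$, every monotone rule of radius $r$ loses $\Omega(1/\sqrt r)$ (Theorem 11). So radius $\Theta(1/\varepsilon^2)$ is necessary and sufficient for such a rule to have ratio $1-\varepsilon$.
- For real $p<1$, no monotone rule of any fixed radius improves on SimplePeel (Theorem 12).

Both lower bounds are unconditional.

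## 2 Technical Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. Write $\mathcal N(v)$ for the neighborhood of $v$, and $d_v(S)=|\mathcal N(v)\cap S|$ for $v\in S$. The $p$-mean densest subgraph problem asks for a nonempty $S$ maximizing

$$M_p(S)=\big(F_p(S)/|S|\big)^{1/p},\qquad F_p(S)=\sum_{v\in S}d_v(S)^p .$$

The cases $p\in\{0,-\infty\}$, and zero degrees when $p<0$, are defined by limits. The mean $M_p(S)$ is nondecreasing in $p$.

**Supermodular objectives.** For $F:2^V\to\mathbb R$, let $\Delta_v(S)=F(S)-F(S\setminus\{v\})$, which is zero if $v\notin S$. For $c\ge1$, call $F$ *$c$-bounded supermodular* if $F(\emptyset)=0$, each $\Delta_v(S)$ is nonnegative and nondecreasing in $S$, and

$$\sum_{v\in S}\Delta_v(S)\le c\,F(S)\qquad\text{for all }S.\tag{3}$$

This parameter comes from Chekuri, Quanrud and Torres [8], who showed that peeling by $\Delta_v$ gives a $1/c$-approximation to $\rho=\max_{S\neq\emptyset}F(S)/|S|$.

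For $F_p$ with $p\ge1$ and $v\in S$, we have

$$\Delta_v(S)=d_v(S)^p+\sum_{u\in\mathcal N(v)\cap S}\big(d_u(S)^p-(d_u(S)-1)^p\big).$$

This is the GenPeel score. Convexity makes it nondecreasing in $S$, and the inequality $x^p-(x-1)^p\le px^{p-1}$ gives (3) with $c=p+1$ [21]. The number of $k$-cliques in $S$ is $k$-bounded supermodular, as is the number of induced hyperedges in a hypergraph of rank $k$.

**Peeling rules.** A *rule* assigns a real score $\sigma(G,v)$ to each node of each graph. We write $\sigma(v,S)$ for $\sigma(G[S],v)$. Let $B_r(G,v)$ be the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$.

- The rule has *radius $r$* if $\sigma(G,v)$ depends only on the isomorphism type of $B_r(G,v)$.
- The rule is *monotone* if $\sigma(v,S)\le\sigma(v,S')$ whenever $v\in S\subseteq S'$.

SimplePeel and GenPeel-$p$ for $p\ge1$ are monotone, with radii $1$ and $2$.

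Peeling produces a chain $V=S_0\supset S_1\supset\dots\supset S_n=\emptyset$, where each step deletes a node minimizing $\sigma(v,S_i)$. Ties are broken by the input order of the nodes. The output is the best nonempty set in the chain, and the *ratio* of a rule is its worst-case approximation factor.

For $\lambda>0$, let $C_\lambda$ be the first set in the chain in which all scores are at least $\lambda$. It may be empty. We use the following standard property of generalized cores [4].

**Observation 1.** *For a monotone score, $C_\lambda$ contains every set $S$ with $\sigma(v,S)\ge\lambda$ for all $v\in S$.*

Indeed, just before the first node of $S$ is deleted, that node has score at least $\lambda$, and hence so does every remaining node.

## 3 Harmonic Scores

Fix a $c$-bounded supermodular function $F$. Given $S\subseteq V$ and weights $w\in[0,\infty)^S$, give each $v\in S$ a *lifetime* $w_vX_v$, where the $X_v$ are independent exponential variables with mean $1$. Let $R_\tau$ be the set of nodes whose lifetime exceeds $\tau$. The new weight of $v$ is its expected marginal value, accumulated over its lifetime:

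$$T^S_v(w)=\mathbb E\int_0^\infty\Delta_v(R_\tau)\,d\tau .$$

Starting from $w^{(0)}=\mathbf 1$, set $w^{(t+1)}=T^S(w^{(t)})$ and define

$$\sigma_r(v,S)=\big(w^{(r)}_v\big)^{1/r}.$$

The score is deterministic, since randomness appears only inside an expectation. Put $\phi_v(\tau)=\mathbb E\,\Delta_v(R_\tau\cup\{v\})$, which does not depend on $w_v$. By independence, if $w_v>0$ then

$$T_v^S(w)=\int_0^\infty e^{-\tau/w_v}\,\phi_v(\tau)\,d\tau.\tag{4}$$

If $w_v=0$, then $T^S_v(w)=0$.

### 3.1 Special Cases

Suppose $F(S)$ counts the members $Q$ of a set family, with multiplicity, that lie inside $S$. The shortest lifetime in $Q$ is exponential, so

$$T_v^S(w)=\sum_{Q:\ v\in Q\subseteq S}\Big(\sum_{u\in Q}\frac1{w_u}\Big)^{-1},$$

where terms involving a zero weight vanish. For $F_1$, which counts each edge twice, this is the update (1), and $\sigma_r$ has radius $r$. The same formula covers cliques, hyperedges, and $F_p$ for integer $p$.

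For any real $p\ge1$, the marginal $\Delta_v$ of $F_p$ depends only on nodes within distance $2$ of $v$. Hence $\sigma_r$ has radius $2r$.

### 3.2 Basic Properties

When all weights are positive, call $b_v(w)=T_v^S(w)/w_v$ the *share* of $v$. Shares are weighted Shapley values [11], and part (b) below is Shapley's argument for convex games [16].

**Lemma 2.**

*(a) We have $T^S(aw)=aT^S(w)$ for $a>0$. If $v\in S\subseteq S'$ and $w\le w'$ on $S$, then $T^S_v(w)\le T^{S'}_v(w')$. In particular, $\sigma_r$ is monotone.*

*(b) For positive $w$ and $A\subseteq S$, we have $\sum_{v\in S\setminus A}b_v(w)\le F(S)-F(A)$.*

*Proof.* Scaling the weights rescales time. If we use the same variables $X_v$ for $(S,w)$ and $(S',w')$, then $R_\tau\subseteq R'_\tau$ for all $\tau$. This proves (a).

The lifetime of $v$ has density $e^{-\tau/w_v}/w_v$. So by (4), $b_v(w)$ is the expected drop in $F(R_\tau)$ at the moment $v$ dies. All the drops sum to $F(S)$. For $v\in A$, the drop is at least the drop in $F(R_\tau\cap A)$ by supermodularity, and these smaller drops sum to $F(A)$. Subtracting proves (b). ∎

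A single high score certifies nothing about density. High scores at all nodes do.

**Lemma 3.** *If $\sigma_r(v,S)\ge\lambda>0$ for all $v\in S$, then $F(S)-F(A)\ge\lambda|S\setminus A|$ for all $A\subseteq S$. In particular, $F(S)\ge\lambda|S|$.*

*Proof.* A zero weight stays zero, so $w^{(0)},\dots,w^{(r)}$ are all positive. Since $w^{(r)}_v=\prod_{t<r}b_v(w^{(t)})$, the inequality of arithmetic and geometric means gives

$$\lambda\le\sigma_r(v,S)\le\frac1r\sum_{t<r}b_v(w^{(t)}).$$

Sum over $v\in S\setminus A$ and apply Lemma 2(b) to each round. ∎

## 4 Algorithms

### 4.1 Failure of Simpler Approaches

GenPeel-$p$ with $p>1$ has no positive worst-case ratio for average degree. Consider the disjoint union of a clique $K_{k+1}$ and a star with $s$ leaves. Every score in the star is at least $s^p-(s-1)^p$, so for large $s$ the clique is deleted first. The output has average degree $2+o(1)$ as $s\to\infty$, while the clique has average degree $k$. The update (1) avoids this problem because a neighbor contributes less than $2w_v$, however large its own weight is.

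Sorting the nodes once by $\sigma_r$ also fails. Interior nodes of a very deep $(d+1)$-regular tree have score $d+1$, so they outrank all nodes of a small $d$-regular component. Recomputing the scores lets the tree unravel from its leaves.

### 4.2 Harmonic Peeling when $p\ge1$

> **Algorithm 1: HarmonicPeel-$r$**
>
> 1. Set $S_0=V$.
> 2. For $i=0,\dots,n-1$, choose $v\in S_i$ minimizing $\sigma_r(v,S_i)$ and set $S_{i+1}=S_i\setminus\{v\}$.
> 3. Return the nonempty $S_i$ maximizing $F(S_i)/|S_i|$.

The usual analysis of peeling shows that every node of an optimal set has a high score. That is false here. In the $d$th power of a long path, the maximum average degree is close to $2d$, but the end nodes have score at most $d\cdot 2^{1-1/r}$, and their neighborhoods may be less favorable still. Instead we show that a possibly different set admits weights *in a bounded range* under which every share is nearly optimal. The range does not depend on $n$, and this is what makes bounded radius possible.

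Throughout, let $\beta=2+\ln c$.

**Lemma 4.** *Let $K,\mu>0$. There are $S\subseteq V$ and $w\in[e^{-K},1]^S$ such that*

*(a) $T^S_v(w)\ge\mu w_v$ for all $v\in S$, and*

*(b) the number $\gamma=\max_{A\subseteq S}\big(F(A)-\mu|A|\big)\ge0$ satisfies*

$$K\gamma\ \ge\ (K+1-\beta)F(U)-(K+1)\mu|U|\qquad\text{for all }U\subseteq V.$$

*Proof.* Let $\theta=e^{-K}$. Choose $S\subseteq V$ and $w\in[\theta,1]^S$ to maximize

$$\Phi(S,w)=\int_\theta^1\mathbb E F(R_\tau)\,\frac{d\tau}\tau-\mu\sum_{v\in S}\Big(1+\ln\frac{w_v}{\theta}\Big).$$

A maximizer exists by compactness.

(a) Fix $v\in S$. We have $\mathbb EF(R_\tau)=\mathbb EF(R_\tau\setminus\{v\})+e^{-\tau/w_v}\phi_v(\tau)$. So if $v$ is given weight $z$, the potential equals $\Phi(S\setminus\{v\},w)+\psi(z)$, where

$$\psi(z)=\int_\theta^1e^{-\tau/z}\phi_v(\tau)\,\frac{d\tau}\tau-\mu\Big(1+\ln\frac z\theta\Big).$$

If $w_v>\theta$, lowering $w_v$ cannot increase the potential. By (4) and $\phi_v\ge0$,

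$$0\le\psi'(w_v)=\frac1{w_v^2}\int_\theta^1e^{-\tau/w_v}\phi_v(\tau)\,d\tau-\frac\mu{w_v}\le\frac{T_v^S(w)-\mu w_v}{w_v^2}.$$

If $w_v=\theta$, deleting $v$ cannot increase the potential. Since $\tau\ge w_v$ in the integral,

$$0\le\psi(\theta)\le T_v^S(w)/w_v-\mu .$$

In both cases (a) holds.

(b) As $R_\tau\subseteq S$, we have $\mathbb EF(R_\tau)\le\gamma+\mu\sum_{v\in S}e^{-\tau/w_v}$. Also

$$\int_\theta^1e^{-\tau/w_v}\frac{d\tau}\tau\le\ln\frac{w_v}\theta+\int_{w_v}^\infty e^{-\tau/w_v}\frac{d\tau}{w_v}\le\ln\frac{w_v}\theta+1.$$

Therefore $\Phi(S,w)\le K\gamma$.

Now consider the set $U$ with unit weights. Each living node dies at rate $1$, so (3) gives

$$\frac{d}{d\tau}\mathbb EF(R_\tau)=-\mathbb E\sum_v\Delta_v(R_\tau)\ge-c\,\mathbb EF(R_\tau).$$

Hence $\mathbb EF(R_\tau)\ge e^{-c\tau}F(U)$. Moreover,

$$\int_\theta^1e^{-c\tau}\frac{d\tau}\tau\ge K-\int_0^1\min\{c\tau,1\}\frac{d\tau}\tau=K-1-\ln c=K+1-\beta .$$

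Thus $\Phi(U,\mathbf 1)\ge(K+1-\beta)F(U)-(K+1)\mu|U|$. Since $\Phi(U,\mathbf 1)\le\Phi(S,w)$, part (b) follows. ∎

**Theorem 5.** *Let $F$ be $c$-bounded supermodular and $r\ge1$. Put*

$$x=\sqrt{(2+\ln c)/r},\qquad \alpha=e^{-2x-x^2}\ \ge\ 1-2x .$$

*For every $\lambda>0$, the set $C_\lambda$ in the chain of HarmonicPeel-$r$ satisfies*

$$F(C_\lambda)-\lambda|C_\lambda|\ \ge\ \alpha F(U)-\lambda|U|\qquad\text{for all }U\subseteq V.\tag{5}$$

*In particular, the algorithm returns a set $S$ with $F(S)/|S|\ge\alpha\rho$.*

*Proof.* Apply Lemma 4 with $K=\beta-1+\sqrt{\beta r}$ and $\mu=\lambda e^{K/r}$, obtaining $S$, $w$ and $\gamma$. By Lemmas 2(a) and 4(a),

$$(T^S)^r(\mathbf 1)\ \ge\ (T^S)^r(w)\ \ge\ \mu^rw\ \ge\ \mu^re^{-K}\mathbf 1=\lambda^r\mathbf 1 .$$

So all scores in $S$ are at least $\lambda$, and $S\subseteq C_\lambda$ by Observation 1.

Let $A\subseteq S$ attain $\gamma$. Lemma 3, applied to $C_\lambda$, gives

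$$F(C_\lambda)-\lambda|C_\lambda|\ge F(A)-\lambda|A|\ge\gamma.$$

Since $\gamma\ge0$, Lemma 4(b) gives

$$\gamma\ \ge\ \frac{e^{-K/r}}{K+1}\,K\gamma\ \ge\ e^{-K/r}\,\frac{K+1-\beta}{K+1}\,F(U)-\lambda|U|.$$

Here $K/r\le x^2+x$ and $(K+1-\beta)/(K+1)=1/(1+x)\ge e^{-x}$. This proves (5).

Finally, assume $\rho>0$, take $U$ optimal, and let $0<\lambda<\alpha\rho$. The right side of (5) is positive, so $C_\lambda$ is nonempty and has density above $\lambda$. Now let $\lambda\to\alpha\rho$. ∎

**Corollary 6.** *For every real $p\ge1$, HarmonicPeel-$r$ applied to $F_p$ is a $(1-3.3/\sqrt r)$-approximation for $M_p$. Inequality (2) holds in every graph.*

*Proof.* The ratio for $M_p$ is at least $\alpha^{1/p}$, with $c=p+1$. The function $(2+\ln(p+1))/p$ is decreasing, so $(2x+x^2)/p$ is largest at $p=1$. There $2x=2\sqrt{(2+\ln2)/r}<3.3/\sqrt r$.

The left inequality in (2) holds because $C_\lambda\ne\emptyset$ for all $0<\lambda<\alpha\rho$. The right one is Lemma 3. ∎

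For the $k$-clique densest subgraph, the usual peeling guarantee is $1/k$ [20]. Theorem 5 gives $1-\varepsilon$ with $O(\varepsilon^{-2}\log k)$ rounds.

Because (5) holds for all $\lambda$ at once, the same ordering also handles size constraints.

**Corollary 7.** *For every $1\le k\le n$, the chain contains a set with at least $k$ nodes and density at least $\frac\alpha2\max_{|U|\ge k}F(U)/|U|$.*

*Proof.* Let $U$ attain the maximum, which we may assume is positive, and let $\lambda=\alpha F(U)/(2|U|)$. By (5), $F(C_\lambda)\ge\lambda|C_\lambda|+\lambda k$. If $|C_\lambda|\ge k$, use $C_\lambda$. Otherwise use the set of size $k$ in the chain, which contains $C_\lambda$. ∎

For average degree, the known guarantee of SimplePeel on this problem is $1/3$ [2]. No constant above $1/2$ is achievable in polynomial time under the Small Set Expansion Hypothesis, unless $\mathrm P=\mathrm{NP}$ [13].

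### 4.3 Two Rounds Beat One Half

For $p=1$, the constant $\alpha$ exceeds $1/2$ only when $r\ge30$. A separate argument shows that knowing the degrees of the neighbors is already enough.

**Proposition 8.** *For $p=1$, HarmonicPeel-$2$ is a $0.51$-approximation.*

*Proof.* Let $\rho$ be the maximum average degree, and let $g(t)=t+\frac14(t-\frac34\rho)^+$. Choose $S$ to maximize the average of $g(d_v(S))$. By Jensen's inequality this average is at least $g(\rho)=\frac{17}{16}\rho$. By optimality, deleting any node lowers $\sum_v g(d_v(S))$ by at least $\frac{17}{16}\rho$.

Suppose $v\in S$ has $x\rho$ neighbors in $S$, of which $y\rho$ have degree above $\frac34\rho$ in $S$. If $x\le\frac34$, deleting $v$ lowers the sum by at most $(2x+y/4)\rho$. Since $0\le y\le x$, every node of $S$ therefore satisfies

$$x\ge x_0:=\tfrac{17}{36},\qquad y\ge\big(\tfrac{17}4-8x\big)^+.$$

With $h(s,t)=2st/(s+t)$, it follows that

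$$\sigma_2(v,S)^2/\rho^2\ \ge\ x\,h(x,x_0)+y\big(h(x,\tfrac34)-h(x,x_0)\big).$$

The first term is convex in $x$, so it is at least its tangent $x_0^2+\frac32x_0(x-x_0)$. The coefficient of $y$ increases with $x$ and exceeds $\frac1{10}$ at $x_0$. The right side is thus at least

$$x_0^2+\tfrac32x_0(x-x_0)+\tfrac1{10}\big(\tfrac{17}4-8x\big)^+.$$

This is smallest at $x=\frac{17}{32}$, where it exceeds $0.264>0.51^2$. Observation 1 and Lemma 3 finish the proof. ∎

### 4.4 Runtime

For $p=1$, recomputing all scores after each deletion takes $O(rn(n+m))$ arithmetic operations in total. If weights may be stored between deletions, Lemma 4 also gives a linear-time variant.

**Proposition 9.** *For $0<\varepsilon\le1/10$, a set of average degree at least $(1-5\varepsilon)\rho$ can be found deterministically in $O(n+m/\varepsilon^2)$ arithmetic operations.*

*Proof.* Discard isolated nodes. Let $J=\lceil2/\varepsilon^2\rceil$ and $K=J\ln(1+\varepsilon)\ge1/\varepsilon$. Start with unit weights and $\lambda=1/2$, and maintain the shares $b_v=\sum_u2w_u/(w_u+w_v)$, summed over remaining neighbors.

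While some node has $b_v<\lambda$, divide $w_v$ by $1+\varepsilon$, and delete $v$ if $w_v<e^{-K}$. When no such node exists, record the remaining set, multiply $\lambda$ by $1+\varepsilon$, and continue. Return the last nonempty recorded set. By Lemma 2(b), a nonempty set recorded at threshold $\lambda$ has average degree at least $\lambda$.

Apply Lemma 4 with $\mu=(1-3\varepsilon)\rho$. Since $\beta<3$, part (b) shows that its set $S^\circ$ is nonempty. Round its weights up to powers of $1+\varepsilon$, obtaining $\bar w$. By Lemma 2(a), all shares in $(S^\circ,\bar w)$ are at least $\mu/(1+\varepsilon)\ge1/2$.

While $\lambda\le\mu/(1+\varepsilon)$, the algorithm maintains $w\ge\bar w$ on $S^\circ$. This is because a node of $S^\circ$ with $w_v=\bar w_v$ has share at least $\lambda$, again by Lemma 2(a). So $S^\circ$ survives, and the output has average degree at least $\mu/(1+\varepsilon)^2\ge(1-5\varepsilon)\rho$.

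Each weight changes at most $J+1$ times, each time at a cost proportional to the node's degree. A set recorded at $\lambda$ has at most $2m/\lambda$ nodes, so rescanning after increases of $\lambda$ costs $O(m/\varepsilon)$ in total. ∎

## 5 Limits of Local Peeling

Our lower bounds combine a dense target $H$ with many copies of a sparser decoy $D$, as in the tight examples for SimplePeel and GenPeel [12, 21]. Here the same pair must defeat every monotone rule.

Say that $D$ *dominates* a graph $H'$ if for every $v\in D$ there is $u\in H'$ such that $B_r(H',u)$ is isomorphic, as a rooted graph, to an induced subgraph of $B_r(D,v)$.

**Lemma 10.** *Run a monotone rule of radius $r$ on the disjoint union of $H$ and any number of copies of $D$, with the nodes of $H$ listed first. No decoy node is deleted before the surviving part of $H$ ceases to be dominated by $D$.*

*Proof.* Suppose all copies are intact and the surviving part $H'$ is dominated. For $v\in D$ and the corresponding $u\in H'$,

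$$\sigma(H',u)=\sigma(B_r(H',u),u)\le\sigma(B_r(D,v),v)=\sigma(D,v).$$

So the next deleted node lies in $H'$. ∎

**Theorem 11.** *For every real $p\ge1$ there is $c_p>0$ such that every monotone rule of radius $r\ge1$ has ratio at most $1-c_p/\sqrt r$ for $M_p$.*

Appendix A gives the proof. Both graphs consist of layers arranged around a circle, with slightly lower degrees on one arc. The target has few nodes on that arc, and the decoy has most of its nodes there. When the circle is about $\sqrt r$ hops long, this change of mass biases each hop by only about $1/\sqrt r$ of its length. After $r$ hops, the accumulated displacement is still smaller than the arc, which lets the decoy imitate the target.

**Theorem 12.** *For every real $p<1$ and $r\ge1$, the best ratio for $M_p$ among monotone rules of radius $r$ is exactly $1/2$.*

SimplePeel has ratio at least $1/2$ for all $p\le1$ [9, Theorem 5.1]. Appendix B proves the matching limit.

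## 6 Related Work

SimplePeel is due to Asahiro et al. [3] and was analyzed by Charikar [7]. It has been extended to cliques [20], $p$-means [21] and supermodular functions [8]. Chekuri and Torres [9] accelerated GenPeel and proved NP-hardness for some $p<1$. To our knowledge, no memoryless rule of bounded radius was previously shown to beat $1/2$ for average degree.

Greedy++ [5] carries loads across peeling passes. It reaches ratio $1-\varepsilon$ after $O(d_{\max}\log n/(\rho\varepsilon^2))$ passes [8]. Su and Vu [18] detect a nearly densest subgraph in the LOCAL model in $O(\varepsilon^{-1}\log n)$ rounds. The exact maximizers of $F_1(S)-\lambda|S|$, which (5) approximates, form the decomposition studied by Tatti and Gionis [19].

The closest recent work is by Grigorescu and Taziki [10]. They alternate blocking flows with bulk deletions and obtain ratio $1-\varepsilon$ in time $O((n+m)\varepsilon^{-3}\log(1/\varepsilon))$. Each of their phases may lose part of the optimum, so they lengthen their augmenting paths from phase to phase. Lemma 4 supplies one set that is never damaged, which allows a fixed radius and gives the bound in Proposition 9.

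Several of our ingredients are classical. The update (1) is Sinkhorn scaling [17] of the node–edge incidence matrix. It is also a form of proportional response [22], whose link to density decompositions is studied by Chan and Xue [6]. The potential in Lemma 4 is a smoothed Lovász extension with a fixed charge per node, and the updates in Proposition 9 resemble proportional allocation [1]. The decoy in Appendix B adapts the random construction of Pyber, Rödl and Szemerédi [15].

## 7 Conclusion and Discussion

The foresight identified in [21] has a precise worst-case value. For $p\ge1$, the best monotone rule that looks $r$ hops ahead loses $\Theta(1/\sqrt r)$, and harmonic scores attain this rate. For real $p<1$, such foresight gives no improvement.

The main question left open concerns rules that are not monotone. For these we can prove only a loss of $\Omega(1/r)$ when $p=1$. Let $H$ consist of two nodes joined by three disjoint paths of length $2r+4$, and use many long cycles as decoys. The middle of each path looks like a cycle node, so the first deletion falls in $H$. Afterwards no subgraph has average degree above $2$, so the ratio is at most $(6r+11)/(6r+12)$.

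We have also not determined the exact ratio of HarmonicPeel for small $r\ge2$, or tested it on real networks.

## A Tightness when $p\ge1$

Both appendices use the standard fact that a finite graph has finite covers of arbitrarily large girth. To see this, take the cover on $V\times\{0,1\}^E$ in which crossing edge $e$ flips coordinate $e$. A cycle in the cover projects to a closed non-backtracking walk that uses every edge an even number of times. So the girth at least doubles, and we can repeat.

In a graph of girth above $2r+1$, every ball of radius $r$ is a tree, and each of its subtrees is an induced subgraph.

**Graph construction.** Fix $p\ge1$ and $r\ge1$, and set

$$k=\lceil120p\rceil,\quad \ell=\lceil\sqrt r\rceil,\quad N=2\ell+1,\quad W=9k\ell^2,\quad L=kW,\quad\eta=\frac1{144k^4\ell}.$$

Both graphs have layers indexed by $\mathbb Z_L$, and $|i|$ denotes circular distance to $0$. Each graph is specified by a profile $\pi$, an arc $I$ of lower degree, and a degree scale $d$:

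- For $H$, take $\pi_i=1$, $I=\{|i|\le2W\}$ and $d=d_H$.
- For $D$, take $\pi_i=1+3k(1-|i|/W)^+$, $I=\{|i|\le W\}$ and $d=d_D$.

In either graph, let $\delta_i=1-\eta$ on $I$ and $\delta_i=1$ elsewhere. Let $\omega_{ij}=\min\{\pi_i,\pi_j\}$ if $|i-j|\le\ell$, including $j=i$, and let $\omega_{ij}=0$ otherwise. Put $\omega_i=\sum_j\omega_{ij}$, and define the step distribution $P_i(s)=\omega_{i,i+s}/\omega_i$ on $\{-\ell,\dots,\ell\}$.

In $H$, each $P_i$ is uniform. In $D$, the profile is at least $1$ and changes by at most $3k\ell/W=1/(3\ell)\le1/N$ over distance $\ell$. So the values of $P_i$ differ by a factor of at most $1+1/N$, and each is within $1/N^2$ of $1/N$. The distribution function of $P_i$ is therefore within $1/N$ of the uniform one. Coupling by quantiles gives a joint distribution $\chi_i(s,s')$ with

$$s\text{ uniform},\qquad s'\sim P_i,\qquad|s-s'|\le1 .$$

All these probabilities are rational. Choose a positive integer $Q_0$ such that all numbers $Q_0\delta\,\chi_i(s,s')$ with $\delta\in\{1,1-\eta\}$ are integers. Set $d_H=QQ_0$ and $d_D=(Q+1)Q_0$, where the integer $Q$ is large enough that $(d_H/d_D)^p\ge1-\eta/12$.

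In either graph, layer $i$ has $\nu\omega_i/\delta_i$ nodes, and each of them has exactly $d\delta_iP_i(s)$ neighbors in layer $i+s$. These counts are consistent, because the number of ordered adjacent pairs from layer $i$ to layer $j$ is $\nu d\,\omega_{ij}$, which is symmetric. For a large and sufficiently divisible $\nu$, they are realized by regular graphs inside layers and biregular graphs between layers. Passing to a cover changes only $\nu$, so we may assume that both graphs have girth above $2r+1$.

Call a set of nodes of $H$ *broken* if it misses $\ell$ consecutive layers.

**Lemma 13.** *If $S\subseteq V(H)$ is not broken, then $D$ dominates $H[S]$.*

*Proof.* Given $v\in D$, choose $u\in S$ whose layer is within $\ell$ of the layer of $v$. It suffices to embed the tree $B_r(H,u)$ in the tree $B_r(D,v)$. We do so level by level, keeping each node at depth $t$ within $\ell+t$ layers of its image.

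Suppose a node at depth $t<r$ lies in layer $i$ and its image lies in layer $j$. Then $|i-j|\le\ell+r\le W$. So if $j$ is in the arc of $D$, then $i$ is in the arc of $H$. Hence $\delta_i^H\le\delta_j^D$.

The node has $d_H\delta^H_i/N$ neighbors in each layer $i+s$. Assign $d_H\delta_i^H\chi_j(s,s')$ of them to layer $j+s'$. The total number assigned to layer $j+s'$ is

$$d_H\delta_i^HP^D_j(s')\le d_D\delta_j^DP^D_j(s')-1,$$

since $Q_0\delta_j^DP_j^D(s')$ is a positive integer. The children can thus be mapped to distinct neighbors of the image in their assigned layers, avoiding the image's parent. Each offset grows by at most $1$. ∎

**Lemma 14.** *Every nonempty subset of $D$, and every nonempty broken subset of $H$, has average induced degree at most $(1-\eta/3)d_D$.*

*Proof.* For $A\subseteq\mathbb Z_L$, write $\operatorname{vol}(A)=\sum_{i\in A}\omega_i$ and $\operatorname{cut}(A)=\sum_{i\in A,j\notin A}\omega_{ij}$. If $S$ contains a fraction $z_i$ of layer $i$, then

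$$F_1(S)\le\nu d\sum_{i,j}\omega_{ij}\min\{z_i,z_j\},\qquad|S|=\nu\sum_iz_i\omega_i/\delta_i .$$

Write both right sides as integrals over the level sets of $z$, and use $1/(1-\eta)\ge1+\eta$. For some nonempty set $A$ of layers met by $S$, this gives

$$\frac{F_1(S)}{|S|}\le d_D\,\frac{\operatorname{vol}(A)-\operatorname{cut}(A)}{\operatorname{vol}(A)+\eta\operatorname{vol}(A\cap I)}.\tag{6}$$

To bound the cut, let $e(t)=|\{i\in A:i+t\notin A\}|$. This function is even and subadditive. Let $\bar e$ be its average over $1\le t\le\ell$. All positive $\omega_{ij}$ are at least $1$, so $\operatorname{cut}(A)\ge2\ell\bar e$. Averaging $e(\ell)\le e(s)+e(\ell-s)$ over $1\le s\le\ell$ gives $e(\ell)\le2\bar e$.

*Broken subsets of $H$.* Each residue class modulo $\ell$ has $L/\ell$ elements, at least one of which is outside $A$. Each class that meets $A$ thus contributes to $e(\ell)$, so $e(\ell)\ge\ell|A|/L$. Therefore $\operatorname{cut}(A)\ge\ell^2|A|/L=|A|/(9k^2)$, while $\operatorname{vol}(A)\le3\ell|A|$. Their ratio is at least $\eta/3$, and (6) gives the claim.

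*Subsets of $D$ for which $A$ has at least half the volume.* We have $\operatorname{vol}(I)\ge N\sum_i(\pi_i-1)=3NL$, and the other layers have total volume at most $NL$. So $I$ has at least three quarters of the volume, and $\operatorname{vol}(A\cap I)\ge\operatorname{vol}(A)/2$. The fraction in (6) is at most $1/(1+\eta/2)\le1-\eta/3$.

*Other subsets of $D$.* Since $N\le\omega_i\le4kN$, the complement of $A$ has at least $L/(8k)$ elements. Write each $t\in\mathbb Z_L$ as $q\ell+s$ with $0\le q<L/\ell$ and $1\le s\le\ell$. Then $e(t)\le2q\bar e+e(s)$. Averaging over $t$ gives

$$|A|(L-|A|)/L\le(L/\ell)\,\bar e .$$

Hence $\operatorname{cut}(A)\ge\ell^2|A|/(4kL)=|A|/(36k^3)$. Also $\operatorname{vol}(A)\le12k\ell|A|$. Their ratio is at least $1/(432k^4\ell)=\eta/3$, and (6) applies again. ∎

**Proof of Theorem 11.** The arc of $H$ has at most $5L/k$ layers, and $1/(1-\eta)\le1+2\eta$. So the average degree of $H$ is

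$$d_HL\Big/\sum_i\delta_i^{-1}\ \ge\ d_H(1-10\eta/k).$$

By Jensen's and Bernoulli's inequalities,

$$M_p(V(H))^p\ge d_H^p(1-\eta/12)\ge d_D^p(1-\eta/6).$$

All degrees are at most $d_D$, so $F_p(S)\le d_D^{p-1}F_1(S)$. Every set covered by Lemma 14 therefore has $M_p^p\le d_D^p(1-\eta/3)$.

Take enough copies of $D$ that they have at least $12|V(H)|/\eta$ nodes in total. By Lemmas 10 and 13, all copies stay intact until the surviving part of $H$ is broken. Until then, the current set has $M_p^p\le d_D^p(1-\eta/3+\eta/12)$. From then on, it has $M_p^p\le d_D^p(1-\eta/3)$. The ratio is at most

$$\Big(\frac{1-\eta/4}{1-\eta/6}\Big)^{1/p}\le1-\frac\eta{12p}.$$

Since $\ell\le2\sqrt r$, this proves the theorem. ∎

## B Tightness when $p<1$

Fix a real $p<1$ and $r\ge1$, and let $q=\max\{p,1/2\}$. Take integers $L>d\ge1$.

**The target.** Start from the graph on $\{1,\dots,L\}$ that joins $i$ and $j$ when $0<|i-j|\le d$. Let $H$ be a cover of it with girth above $2r+1$, and call the fibers *layers*. All degrees lie between $d$ and $2d$, and all but at most $2d$ layers have degree $2d$. Hence $M_p(V(H))\to2d$ as $L\to\infty$.

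**Lemma 15.** *There is a graph $D$ of girth above $2r+1$, with layers $V_1,\dots,V_{2L}$, such that*

*(a) each node of $V_i$ has a neighbor in $V_j$ whenever $0<|i-j|\le d$, and*

*(b) every nonempty subset $S$ has $M_q(S)\le d+6$.*

*Proof.* Choose a positive integer $\Gamma$ with $(d+5)^q+2d\,\Gamma^{q-1}\le(d+6)^q$. Put $a_0=2^{d+5}$ and $a=2\Gamma a_0$, and let $n$ be a large power of $a$. The layer sizes are $n_1=n$ and $n_{j+1}=n_j^2/(an)$. They at least halve at each step, so there are at most $2n$ nodes.

For each pair $i<j\le i+d$, independently choose a uniformly random map $V_i\to V_j$ with fibers of equal size. Join each node to its images, and direct these edges toward the images. Then (a) holds, out-degrees are at most $d$, and all degrees are bounded independently of $n$.

*Edges into large layers.* Call layer $j$ *large for $s$* if $n_j^2\ge a_0sn$. For a fixed set $S$ of size $s$, the probability that $t$ specified nodes of $V_i$ all map into $S\cap V_j$ is at most $(s/n_j)^t$, as in sampling without replacement. So the probability that some set of size $s$ induces at least $2s$ edges directed into layers large for $s$ is at most

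$$\Big(\frac{2en}s\Big)^s\,2^{ds}\Big(\frac{s}{a_0n}\Big)^s\le4^{-s}.$$

These bounds sum to at most $1/3$.

*Short cycles.* Call a cycle *short* if it has length at most $2r+1$. A given short cycle of length $t$ is present with probability $O(n^{-t})$, so the expected number of short cycles is $O(1)$ as $n\to\infty$. By Markov's inequality, we can fix an outcome with $O(1)$ short cycles in which none of the events above occurs.

Remove the short cycles by switching. Take an edge $u\to v$ on a short cycle. Take an edge $u'\to v'$ between the same two layers that is on no short cycle, is at distance more than $2r+1$ from $u$ and $v$, and has endpoints unused in earlier switches. Such an edge exists for large $n$. Replace the two edges by $u\to v'$ and $u'\to v$.

Any new cycle contains an old path from $\{u,v\}$ to $\{u',v'\}$, or an old path from $u'$ to $v'$ that avoids the edge $u'v'$. In either case it is not short. So after $O(1)$ switches no short cycle remains. Property (a) and the out-degrees are preserved. Each new edge can be charged to its own endpoint $u'$ or $v'$, so a set of size $s$ induces at most $s$ new edges.

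*The degree bound.* Let $|S|=s$, and let $j$ be the first layer that is not large for $s$, if there is one. We bound $\sum_{v\in S}\min\{d_v(S),\Gamma\}$ by five contributions:

- out-degrees contribute at most $ds$;
- original edges entering large layers contribute at most $2s$;
- original edges entering layer $j$ contribute at most $s$;
- the heads of new edges contribute at most $s$;
- layers after $j$ contain at most $2n_{j+1}\le2a_0s/a=s/\Gamma$ nodes, and so contribute at most $s$.

The total is at most $(d+5)s$. Also $\sum_{v\in S}d_v(S)\le2ds$. Using $t^q\le\min\{t,\Gamma\}^q+t\,\Gamma^{q-1}$ and concavity, we get

$$M_q(S)^q\le(d+5)^q+2d\,\Gamma^{q-1}\le(d+6)^q.\qquad∎$$

**Proof of Theorem 12.** We claim that $D$ dominates every nonempty induced subgraph $H'$ of $H$. Let $u$ lie in the lowest nonempty layer $i$ of $H'$, and let $v\in V_j$. Match layer $i+t$ of $H'$ with $V_{j+t}$ if $j\le L$, and with $V_{j-t}$ otherwise.

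The neighbors of any node of $H'$ lie in distinct layers. Starting with $u\mapsto v$, Lemma 15(a) therefore lets us map the children of each node of $B_r(H',u)$ to distinct children of its image, in the matched layers. This proves the claim.

By Lemma 10, all of $H$ is deleted before any decoy node. With enough copies of $D$, Lemma 15(b) then gives $M_p\le M_q\le d+7$ for every nonempty set in the chain. The ratio is at most $(d+7)/M_p(V(H))$. Letting $L\to\infty$ and then $d\to\infty$ gives $1/2$. ∎
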